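\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{alg}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\diam}{diam}

\title{Limits of delegation in the proximal point algorithm with generalized proximal distances for BEPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The proximal point algorithm of Bento, Cruz Neto, Lopes, Soares and Soubeyran for monotone bilevel equilibrium problems revises the actions of all agents at once. We study the same step when only a proper coalition may move in each period. As in their theorem, the step sizes are bounded away from zero.

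For every number $m\geq2$ of agents we give one explicit problem, with a smooth convex lower level and a separable, linear, strongly monotone upper level, on which delegation fails. For every generalized proximal distance and all sufficiently large penalties, there is an open set of starting points from which no sequence of proper coalitions brings any agent near the solution.

We then classify the periodic orders of coalitions for unconstrained problems with a Lipschitz, strongly monotone upper level and a convex quadratic lower level that is positive definite on each coalition used. Take the Euclidean distance, and penalties that tend to infinity and are constant within each round. The method solves all these problems if and only if the reciprocals of the penalties are not summable and the order, once redundant coalitions are removed, is a shift of its mirror image. The first condition is incompatible with the summability hypothesis of the original theorem.
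\end{abstract}

\section{Introduction}

A hierarchical organization can reallocate its tasks in two ways. Under \emph{authority}, a leader revises the actions of all members at the same time. Under \emph{delegation}, the members revise their own actions, alone or in committees, while the others wait. Bento et al.\ distinguished these two cases in~\cite[Section 2.1]{BCLSS} and treated the first one. They showed that a leader who repeatedly balances advantages against costs to change reaches a hierarchical equilibrium, and they noted that their model requires authority. This paper asks how much of that authority can be given up.

In mathematical terms, let $K\subset\R^n$ be closed and convex, and let $f,h:K\times K\to\R$ be monotone bifunctions. For a bifunction $\psi$ and a set $\Omega$, write $S(\psi,\Omega)=\{x\in\Omega:\psi(x,y)\geq0\ \forall y\in\Omega\}$. The bilevel equilibrium problem is
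\begin{equation}\label{BEP}
\mathbf{(BEP)}\qquad \mbox{find } x^*\in S(h,S(f,K)).
\end{equation}
The algorithm of~\cite{BCLSS} takes $x^k\in S(f_k,K)$, where $d$ is a generalized proximal distance and
\begin{equation}\label{fk}
f_k(x,y)=\varepsilon_kf(x,y)+h(x,y)+\frac1{\lambda_k}\langle\nabla_1d(x,x^{k-1}),y-x\rangle .
\end{equation}
Its convergence theorem assumes $\lambda_k\geq\theta>0$, $\varepsilon_k\to\infty$ and a summability hypothesis $(\mathcal H)$. It builds on the work of Moudafi in~\cite{M}, Attouch et al.\ in~\cite{ACP} and Chbani and Riahi in~\cite{CR}. Later methods, such as those of Balhag et al.\ in~\cite{BMT} and Bo\c{t} et al.\ in~\cite{BCH}, also update the whole vector at every step. Here we keep the bifunction \eqref{fk}, but only the blocks of variables that belong to a coalition may change.

For convex minimization, such block steps are known to work in important cases. Attouch et al.\ studied them for quadratic couplings in~\cite{ABRS}. The closest positive result is that of Attouch et al.\ in~\cite{ACFP}, where two blocks alternate and the relative weight of a quadratic coupling tends to infinity. On the negative side, Chen et al.\ showed in~\cite{CHYY} that the three-block ADMM can diverge, and Bolte and Pauwels gave in~\cite{BP} a smooth convex function on which alternating minimization does not converge. Regularized best responses can also diverge in monotone games, as Latafat et al.\ discuss in~\cite{LTB}. Each of these examples defeats a prescribed updating rule, which leaves open whether a better rule would succeed. Our two results concern the choice of the rule.

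\begin{itemize}
\item[i)] For every $m\geq2$ we construct a single BEP with $m$ agents that defeats \emph{all} rules (Theorem~\ref{thm:A}). Its lower level is a convex rational function with quadratic growth, and its upper level is linear, separable and strongly monotone. Fix any proximal distance, and suppose that $\lambda_k\geq\theta$ and that the $\varepsilon_k$ are large enough. Then, from an open set of starting points, every agent stays away from the solution forever. The coalitions may have up to $m-1$ members, and they and the parameters may be chosen adaptively. Under authority the same problem is always solved.
\item[ii)] For a convex quadratic lower level we find exactly which periodic orders of coalitions work (Theorem~\ref{thm:B} and Corollary~\ref{cor:B}). Here $K=\R^n$, the lower level is positive definite on each coalition used, and the upper level is Lipschitz and strongly monotone. Take the Euclidean distance, $\lambda_k\geq\theta$, and $\varepsilon_k\to\infty$ constant within each round. All such problems are solved if and only if $\sum1/\varepsilon_k=\infty$ and the order, after removal of redundant coalitions, is a shift of its mirror image. For these problems $(\mathcal H)$ forces $\sum1/\varepsilon_k<\infty$.
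\end{itemize}

Two ingredients of ii) are classical. A forward and backward sweep produces a symmetric matrix (see Xu~\cite{X}), and summable weights are too weak to select a hierarchical solution (compare Cabot~\cite{C} and~\cite{ACFP}). The main point of ii) is that \emph{every} order without mirror symmetry fails on a linear problem, whatever the admissible parameters.

Section 2 describes delegation and recalls proximal distances. Section 3 lists the assumptions, and Section 4 defines the algorithm. Result i) is proved in Section 5. Section 6 contains the proof of ii) and ends with the behavioral reading of both results.

\section{Authority and delegation in the allocation of tasks within an organization}

\subsection{A model with coalitions}

The set of agents is $\I=\{1,\dots,m\}$, with $m\geq2$. Agent $i$ chooses a vector of efforts $x_i$ in a nonempty closed convex set $K_i\subset\R^{n_i}$. A collective action is a point $x=(x_1,\dots,x_m)$ of $K=K_1\times\dots\times K_m\subset\R^n$. A \emph{coalition} is a nonempty set $C\subset\I$, and it is \emph{proper} if $C\neq\I$. From $x$, the coalition $C$ can reach the actions in
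\[
K(x,C)=\{y\in K: y_j=x_j\ \mbox{for all } j\notin C\}.
\]
As in~\cite{BCLSS}, $f$ and $h$ measure the losses to change of the leader and of the followers, and $\varepsilon_k$ is the weight of the leader.

No dynamics for delegation is specified in~\cite{BCLSS}. We adopt the most direct one: the coalition that moves uses the same weighted losses and the same costs to change, and takes the other actions as given. Authority is the case $C=\I$. A leader who acts first and is answered by the followers corresponds to the alternation of $\{1\}$ and $\{2,\dots,m\}$.

\subsection{From costs to change to proximal distances}

Proximal distances were developed by Auslender and Teboulle in~\cite{AT} and by Burachik and Dutta in~\cite{BD}. We keep only the axioms that we need, so every pair admitted in~\cite{BCLSS} satisfies the next definition.

\begin{definition}
Let $Z$ be a closed convex set with $K\subset\inte Z$. Two functions $d,D:\inte Z\times\inte Z\to\R_+$ form a \emph{proximal pair} if each $d(\cdot,y)$ is convex and $C^1$, each $D(z,\cdot)$ is continuous, and
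\begin{equation}\label{three}
\langle z-x,\nabla_1d(x,y)\rangle\leq D(z,y)-D(z,x),\qquad x,y,z\in\inte Z.
\end{equation}
\end{definition}

The Euclidean pair is $d(x,y)=D(x,y)=\frac12\|x-y\|^2$. We write $\B$ for the closed unit ball.

\begin{lemma}\label{lem:omega}
If $K$ is compact, there is a bounded nondecreasing function $\omega$, with $\omega(t)\to0$ as $t\downarrow0$, such that $\|\nabla_1d(x,y)\|\leq\omega(\|x-y\|)$ for all $x,y\in K$.
\end{lemma}
\begin{proof}
Choose $\rho>0$ with $K+\rho\B\subset\inte Z$, and cover this compact set by finitely many closed cubes contained in $\inte Z$. The convex hull of their vertices $z_l$ contains $K+\rho\B$. Hence, for $x,y\in K$,
\[
\rho\|\nabla_1d(x,y)\|\leq\max_l\langle z_l-x,\nabla_1d(x,y)\rangle\leq\max_l\,[D(z_l,y)-D(z_l,x)].
\]
The finitely many functions $D(z_l,\cdot)$ are bounded and uniformly continuous on $K$.
\end{proof}

\section{The standing assumptions}

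Throughout the paper we assume:
\begin{description}
\item[$(A1)$] $f(x,y)=F(y)-F(x)$, where $F$ is convex and $C^1$ on an open convex set containing $K$, and attains its minimum over $K$;
\item[$(A2)$] $h(x,y)=\langle T(x),y-x\rangle$, where $T:K\to\R^n$ is Lipschitz and strongly monotone;
\item[$(A3)$] $\varepsilon_k>0$ and $\lambda_k\geq\theta>0$ for all $k$.
\end{description}
Then $f$ and $h$ are continuous, monotone and convex in the second variable, so they satisfy $(L1)$--$(L4)$ of~\cite{BCLSS}. The set $S(f,K)$ consists of the minimizers of $F$ over $K$, and \eqref{BEP} has a unique solution $x^*$. We call $T$ \emph{separable} if $T(x)=(T_1(x_1),\dots,T_m(x_m))$. In that case the losses of the agents interact only through the convex function $F$.

\medskip
{\it Remark 3.1.} Let $f_z=f(z,\cdot)$, extended by $+\infty$ outside $K$, and let $\sigma$ be the support function of $S(f,K)$. In the form in which it is used in~\cite{BCLSS}, the summability hypothesis reads
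\[
(\mathcal H):\qquad\sum_k\lambda_k\varepsilon_k\left[f_z^*(2p/\varepsilon_k)-\sigma(2p/\varepsilon_k)\right]<\infty,
\]
for $z\in S(f,K)$ and $p$ normal to $S(f,K)$ at $z$. Suppose that $K=\R^n$ and $F(x)=\frac12\langle Qx,x\rangle$, with $Q\neq0$ positive semidefinite. Then $p$ runs over the range of $Q$, and the $k$th term is $2\lambda_k\varepsilon_k^{-1}\langle Q^\dagger p,p\rangle$, where $Q^\dagger$ is the pseudoinverse. So $(\mathcal H)$ means $\sum\lambda_k/\varepsilon_k<\infty$, which by $(A3)$ implies $\sum1/\varepsilon_k<\infty$.

\section{A generalized proximal distance as regularization for a coalition}

\begin{alg}\label{alg1} $\ $\\
{\sc Initialization.} Take any $x^0\in K$.\\
{\sc Iterative Step.} For $k\geq1$, select a coalition $C_k$ and parameters $\varepsilon_k,\lambda_k$, and take
\begin{equation}\label{step}
x^k\in S\big(f_k,K(x^{k-1},C_k)\big).
\end{equation}
\end{alg}

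\begin{lemma}\label{lem:VI}
There is exactly one $x^k$ satisfying \eqref{step}. It is the point of $K(x^{k-1},C_k)$ such that
\begin{equation}\label{VI}
\langle\nabla F(x^k)+\varepsilon_k^{-1}g^k,y-x^k\rangle\geq0,\qquad y\in K(x^{k-1},C_k),
\end{equation}
where $g^k=T(x^k)+\lambda_k^{-1}\nabla_1d(x^k,x^{k-1})$.
\end{lemma}
\begin{proof}
By convexity of $F$, \eqref{VI} implies \eqref{step}. For the converse, test \eqref{step} at $x^k+t(y-x^k)$, divide by $t$ and let $t\downarrow0$. Finally, \eqref{VI} is a variational inequality for a continuous strongly monotone operator on a nonempty closed convex set, so it has a unique solution.
\end{proof}

In the counterexamples constructed below, $T(x^*)=0$. In this situation authority succeeds for arbitrary weights.

\begin{proposition}\label{prop:auth}
If $T(x^*)=0$ and $C_k=\I$ for all $k$, then $x^k\to x^*$.
\end{proposition}
\begin{proof}
We have $f(x^k,x^*)\leq0$ and $h(x^k,x^*)\leq-\delta\|x^k-x^*\|^2$, where $\delta>0$ is the modulus of strong monotonicity. From $f_k(x^k,x^*)\geq0$ and \eqref{three} we get
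\[
\theta\delta\|x^k-x^*\|^2\leq D(x^*,x^{k-1})-D(x^*,x^k).
\]
It remains to sum over $k$.
\end{proof}

\section{A bilevel equilibrium problem that defeats every sequence of proper coalitions}

\subsection{The problem}

Fix $m\geq2$ and $r\in(0,1/4)$. Let $|\cdot|$ be the norm of $\R^2$ and $J$ the rotation by $\pi/2$. Every agent has the action set $\Delta=\{\xi\in\R^2:|\xi|\leq1/2\}$, so $K=\Delta^m$. Put
\[
w(\xi)=\xi+J\xi,\qquad W(\xi)=\Id-w(\xi)w(\xi)^\top,\qquad B=r^2\,\Id+J .
\]
The eigenvalues of $W(\xi)$ are $1$ and $1-2|\xi|^2$, and they lie in $[1/2,1]$ when $\xi\in\Delta$. With $\bar x=\frac1m\sum_ix_i$, define
\begin{equation}\label{ex}
F(x)=\frac12\sum_{i=1}^m\big\langle W(\bar x)^{-1}(x_i-\bar x),x_i-\bar x\big\rangle,\qquad T(x)=(Bx_1,\dots,Bx_m).
\end{equation}

\begin{lemma}\label{lem:ex}
The data \eqref{ex} satisfy $(A1)$ and $(A2)$, with $S(f,K)=\{(\xi,\dots,\xi):\xi\in\Delta\}$ and $x^*=0$. Hypothesis $(\mathcal H)$ holds whenever $\sum\lambda_k/\varepsilon_k<\infty$. Moreover, the field $b(\xi)=-W(\xi)B\xi$ satisfies
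\begin{equation}\label{out}
\big\langle b(\xi),\xi/|\xi|\big\rangle\geq r^5,\qquad r\leq|\xi|\leq1/2.
\end{equation}
\end{lemma}
\begin{proof}
For $|\xi|<1/\sqrt2$ and $v\in\R^2$,
\[
\tfrac12\langle W(\xi)^{-1}v,v\rangle=\sup_{u\in\R^2}\Big\{\langle u,v\rangle-\tfrac12|u|^2+\tfrac12\langle w(\xi),u\rangle^2\Big\}.
\]
This is a supremum of convex functions of $(\xi,v)$. Hence the rational function $F$ is convex on $\{|\bar x|<1/\sqrt2\}$. On $K$ we have
\begin{equation}\label{growth}
\tfrac12\sum_i|x_i-\bar x|^2\leq F(x)\leq\sum_i|x_i-\bar x|^2,
\end{equation}
which identifies $S(f,K)$. Since $\langle T(x),x\rangle=r^2\|x\|^2$, $(A2)$ holds and $x^*=0$.

For $x\in K$, the point $x'=(\bar x,\dots,\bar x)$ lies in $S(f,K)$, so
\[
\langle q,x\rangle-F(x)\leq\sigma(q)+\langle q,x-x'\rangle-\tfrac12\|x-x'\|^2\leq\sigma(q)+\tfrac12\|q\|^2 .
\]
This proves the claim about $(\mathcal H)$. Finally,
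\[
\langle b(\xi),\xi\rangle=-\langle B\xi,\xi\rangle+\langle w(\xi),B\xi\rangle\langle w(\xi),\xi\rangle=|\xi|^2\big((1+r^2)|\xi|^2-r^2\big),
\]
which is at least $r^4|\xi|^2$ when $|\xi|\geq r$.
\end{proof}

{\it Remark 5.1.} The idea of the example is as follows. Agents who take turns drift along $S(f,K)$ in the direction $-W(\xi)B\xi$, because the curvature of the penalty overwhelms the proximal distance. Hessian metrics come with Bregman-type Lyapunov functions, as shown by Alvarez et al.\ in~\cite{ABB}. Convexity of $F$ does not force the metric $W^{-1}$ to be a Hessian, and here it turns the rotation $J$ into the outward drift \eqref{out}.

\subsection{The move of one coalition}

Consider one step of Algorithm~\ref{alg1} for \eqref{ex}, from $x$ to $x^+$, made by a proper coalition $C$ with $\mu=1/\varepsilon\leq1$ and $\lambda\geq\theta$. Let
\[
\nu=m-|C|,\qquad y=\frac1\nu\sum_{j\notin C}x_j,\qquad s^2=\frac1\nu\sum_{j\notin C}|x_j-y|^2
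\]
be the number, the mean and the variance of the agents who stay. Put $u_i=x_i^+-y$ for $i\in C$.

\begin{lemma}\label{lem:move}
There is $c\geq1$, depending only on $m$, $r$, $\theta$ and $(d,D)$, such that:
\begin{description}
\item[(a)] $|u_i|\leq c(s^2+\mu)$ for all $i\in C$;
\item[(b)] if $x_i^+\in\inte\Delta$ for all $i\in C$, then
\[
\Big|u_i-\frac m\nu\,\mu\,b(y)\Big|\leq c\big(s^2+\mu^2+\mu\,\omega(\|x^+-x\|)\big),\qquad i\in C.
\]
\end{description}
\end{lemma}
\begin{proof}
All constants in $O(\cdot)$ depend only on the stated data. The vector $g$ of \eqref{VI} is bounded, by Lemma~\ref{lem:omega}. Differentiating \eqref{ex} and using $\sum_j(x_j-\bar x)=0$, we find on $K$
\begin{equation}\label{grad}
\nabla_{x_i}F(x)=W(\bar x)^{-1}(x_i-\bar x)+e(x),\qquad |e(x)|=O\Big(\sum_j|x_j-\bar x|^2\Big).
\end{equation}
Let $\tilde u=\frac1m\sum_{i\in C}u_i$ and $\|u\|^2=\sum_{i\in C}|u_i|^2$. Then $\bar x^+=y+\tilde u$ and
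\begin{equation}\label{var}
\sum_j|x_j^+-\bar x^+|^2=\nu s^2+\|u\|^2-m|\tilde u|^2\geq\Big(1-\frac{|C|}m\Big)\|u\|^2\geq\frac{\|u\|^2}m .
\end{equation}
Let $\hat x\in K(x,C)$ have $\hat x_i=y$ for all $i\in C$. Its mean is $y$, so $F(\hat x)\leq ms^2$ by \eqref{growth}. Testing \eqref{step} at $\hat x$ gives
\[
\frac{\|u\|^2}{2m}\leq F(x^+)\leq ms^2+O(\mu\|u\|).
\]
Thus $\|u\|=O(s+\mu)$. By \eqref{grad} and the equality in \eqref{var}, $|e(x^+)|=O(s^2+\mu^2)$.

Testing \eqref{VI} at $\hat x$ now gives
\[
\sum_{i\in C}\big\langle W(\bar x^+)^{-1}(u_i-\tilde u),u_i\big\rangle\leq O(s^2+\mu)\,\|u\|.
\]
The left side is at least $\|u\|^2/m$, by the Cauchy--Schwarz inequality for the inner product defined by $W(\bar x^+)^{-1}\succeq\Id$. This proves (a).

In case (b), \eqref{VI} is an equation, namely $u_i-\tilde u=-W(\bar x^+)(e(x^+)+\mu g_i)$ for $i\in C$. Both $\bar x^+$ and $x_i^+$ are within $O(s+\mu)$ of $y$, and $\mu s\leq s^2+\mu^2$. Hence
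\[
u_i-\tilde u=\mu b(y)+O\big(s^2+\mu^2+\mu\,\omega(\|x^+-x\|)\big).
\]
Summing over $i\in C$ gives $\nu\tilde u=|C|\mu b(y)$, with an error of the same order. Since $1+|C|/\nu=m/\nu$, (b) follows.
\end{proof}

Write $\diam x=\max_{i,j}|x_i-x_j|$. The next lemma says that the agents stay together, even if some of them wait arbitrarily long. Its proof adapts the contraction argument for asynchronous agreement; see Tsitsiklis et al.~\cite{TBA}.

\begin{lemma}\label{lem:diam}
For all sufficiently small $\eta>0$ the following holds. If $\diam x^0\leq\eta$, and if $C_k\neq\I$ and $\varepsilon_k\geq\eta^{-2}$ for all $k$, then $\diam x^k\leq2\eta$ for all $k$.
\end{lemma}
\begin{proof}
Put $\zeta=5c\eta^2$ and take $\eta\leq1$ so small that $2(m+1)\zeta\leq\eta/m$. By Lemma~\ref{lem:move}(a), a step that starts at diameter at most $2\eta$ puts every mover within $\zeta$ of the mean $y$ of those who stay.

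Suppose that $\diam x^{k_0}\leq\eta$. Let $k_1$ be the first index with $C_{k_0+1}\cup\dots\cup C_{k_1}=\I$, or $k_1=\infty$ if there is none. Some agent $j$ belongs to no $C_k$ with $k_0<k<k_1$. Let $H$ be the convex hull of the points $x_i^{k_0}$, and let $H'=\frac1mx_j^{k_0}+(1-\frac1m)H\subset H$.

We claim that, for $k_0\leq k<k_1$, every $x_i^k$ lies in $H+m\zeta\B$, and that it lies in $H'+m\zeta\B$ if $i\in C_{k_0+1}\cup\dots\cup C_k$. This is clear for $k=k_0$. Whenever the claim holds, the diameter is at most $\eta+2m\zeta\leq2\eta$. If the next index is less than $k_1$, the corresponding mean $y$ gives weight at least $1/m$ to $x_j^{k_0}$. Therefore
\[
y\in\tfrac1mx_j^{k_0}+\big(1-\tfrac1m\big)(H+m\zeta\B)=H'+(m-1)\zeta\B,
\]
and the claim follows by induction.

If $k_1=\infty$ we are done. Otherwise, every agent outside $C_{k_1}$ belongs to some $C_k$ with $k_0<k<k_1$. So the mean used at step $k_1$ lies in $H'+m\zeta\B$, and all the $x_i^{k_1}$ lie in $H'+(m+1)\zeta\B$. Hence $\diam x^{k_1}\leq(1-\frac1m)\eta+2(m+1)\zeta\leq\eta$, and the argument restarts at $k_1$.
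\end{proof}

\subsection{A barrier around the bilevel equilibrium}

Averaging pulls the agents toward the origin, and the outward drift can be made arbitrarily weak at any chosen step. So $\min_i|x_i^k|$ need not increase. We show instead that the agents can always be enclosed in a small disc that stays away from the origin.

\begin{theorem}\label{thm:A}
Consider the problem \eqref{ex}, any proximal pair $(d,D)$ and any $\theta>0$. There is $\eta>0$ with the following property. Let $x^0\in K$ satisfy $\diam x^0\leq\eta$ and $|x_i^0|\geq2r$ for all $i$. Then, for all sequences of proper coalitions $C_k$ and of parameters $\lambda_k\geq\theta$, $\varepsilon_k\geq\eta^{-2}$, \emph{Algorithm~\ref{alg1}} satisfies
\[
|x_i^k-x_i^*|\geq r\qquad\mbox{for all } i\in\I \mbox{ and } k\geq0 .
\]
With the same parameters and $C_k=\I$ for all $k$, it converges to $x^*$.
\end{theorem}
\begin{proof}
The last assertion is Proposition~\ref{prop:auth}. Put $\varrho=1/(4c)$, with $c$ from Lemma~\ref{lem:move}. Take $\eta$ as in Lemma~\ref{lem:diam}, with $2\eta\leq\min\{r,\varrho\}$ and $r+4\eta<1/2$. It will be decreased twice below, independently of the sequence. Since $x^*=0$, it suffices to prove that every iterate has the property
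\begin{equation}\label{inv}
\mbox{there is } a\in\R^2 \mbox{ with } |a|\geq r+\varrho \mbox{ and } |x_i-a|\leq\varrho \mbox{ for all } i .
\end{equation}

First observe that \eqref{inv} holds if all the $x_i$ are within $2\eta$ of a point $y$ with $|y|\geq r+2\eta$. Indeed, one can take $a=y+(\varrho-2\eta)y/|y|$. This applies to $x^0$, with $y=x_1^0$.

Now let an iterate $x$ satisfy \eqref{inv} with center $a$, let $x^+$ be the next iterate, and use the notation of Lemma~\ref{lem:move}. Averaging $|x_j-a|^2\leq\varrho^2$ over $j\notin C$ gives
\begin{equation}\label{depth}
|y-a|^2\leq\varrho^2-s^2 .
\end{equation}
In particular $|y|\geq r$. By Lemma~\ref{lem:diam}, all the $x_i$ and all the $x_i^+$ are within $2\eta$ of $y$. Hence $s\leq2\eta$ and $\|x^+-x\|\leq4\sqrt m\,\eta$. If $|y|\geq r+2\eta$, the observation above gives \eqref{inv} for $x^+$.

Suppose then that $r\leq|y|<r+2\eta$. We show that the same center $a$ works for $x^+$. All the $x_i^+$ are interior to $\Delta$, so Lemma~\ref{lem:move}(b) applies. Expanding $|y+(a-y)|^2\geq(r+\varrho)^2$ and using $|a-y|\leq\varrho$, we obtain
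\[
\big\langle y/|y|,a-y\big\rangle\geq\frac{2r\varrho-(|y|^2-r^2)}{2|y|}.
\]
The right side tends to $\varrho$ uniformly as $\eta\to0$. Since $|a-y|\leq\varrho$, it follows that $a-y-\varrho y/|y|\to0$ uniformly. By \eqref{out} and the boundedness of $b$, for small $\eta$ we have
\[
\langle a-y,b(y)\rangle\geq\varrho r^5/2 .
\]
Let $\omega_0=\omega(4\sqrt m\,\eta)$. Combining this inequality with \eqref{depth}, Lemma~\ref{lem:move} and $2\varrho c=1/2$, we get for $i\in C$
\begin{align*}
|x_i^+-a|^2&=|y-a|^2-2\langle a-y,u_i\rangle+|u_i|^2\\
&\leq\varrho^2-s^2-\mu\varrho r^5+\tfrac12(s^2+\mu^2+\mu\omega_0)+2c^2(s^4+\mu^2)\\
&=\varrho^2-s^2\big(\tfrac12-2c^2s^2\big)-\mu\big(\varrho r^5-\tfrac12\omega_0-(\tfrac12+2c^2)\mu\big).
\end{align*}
Here $s\leq2\eta$, $\mu\leq\eta^2$, and $\omega_0\to0$ as $\eta\to0$. For small $\eta$ the last expression is therefore at most $\varrho^2$. The agents outside $C$ have not moved, so $x^+$ satisfies \eqref{inv}.
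\end{proof}

{\it Remark 5.2.}
\begin{itemize}
\item[(a)] The problem does not depend on the proximal pair or on the parameters; only the threshold $\eta$ depends on $(d,D)$ and $\theta$. Since the theorem holds for all sequences, it covers adaptive and random choices.
\item[(b)] Any sequence $\varepsilon_k\to\infty$ meets the threshold from some index on. It meets it from the start if $F$ is multiplied by a large constant. This includes the schedules that satisfy $(\mathcal H)$.
\item[(c)] The failure comes from combining the two levels. With the Euclidean pair and without $f$, each move contracts the mover's action toward $0$ by a factor of at most $1/(1+\theta r^2)$. Without $h$, the process is a block descent method for the convex function $F$.
\end{itemize}

\section{Periodic orders of coalitions for quadratic lower levels}

\subsection{The mobility of an order}

\begin{definition}
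An \emph{order} is an $L$-periodic sequence $(C_t)_{t\in\Z}$ of proper coalitions whose union is $\I$. It is \emph{reduced} if no $C_t$ is contained in $C_{t-1}$ or in $C_{t+1}$. A \emph{reduction} of an order is a reduced order obtained by repeatedly deleting, from every period, one coalition that is contained in a neighbor. An order is \emph{reversible} if it has a reduction $(C'_t)$ such that $C'_{s-t}=C'_t$ for some $s$ and all $t$.
\end{definition}

We list one period and omit braces. The orders $(1,23)$ and $(1,2,3,2)$ are reversible. The orders $(1,2,3)$, $(12,23,31)$ and $(1,2,1,3,1,4)$ are not. The steps $lL+1,\dots,lL+L$ form the $l$th \emph{round}.

\begin{definition}
Given an order, a \emph{quadratic BEP} is a problem satisfying $(A1)$ and $(A2)$, with arbitrary block sizes $n_i$, in which $K=\R^n$ and $F(x)=\frac12\langle Qx,x\rangle$. The matrix $Q$ must be symmetric, positive semidefinite and singular, and its principal submatrix on the variables of each $C_t$ must be positive definite.
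\end{definition}

The last condition says that no coalition of the order can move along $S(f,K)=\ker Q$ on its own. It is not affected by reduction.

Let $E_t$ be the inverse of that principal submatrix, completed with zeros to an $n\times n$ matrix. For a constant vector $g$, consider the process
\begin{equation}\label{frozen}
z^t=z^{t-1}-E_t(Qz^{t-1}+g),\qquad t\geq1 .
\end{equation}
Thus $z^t$ is the unique minimizer of $F+\langle g,\cdot\rangle$ over $K(z^{t-1},C_t)$. Expanding the recursion, we see that one round is the map $z\mapsto Rz-Ng$, where $R=\Id-NQ$ and
\begin{equation}\label{N}
N=\sum_{j=1}^L(-1)^{j-1}\sum_{1\leq t_1<\dots<t_j\leq L}E_{t_j}QE_{t_{j-1}}\cdots QE_{t_1}.
\end{equation}
Let the columns of $U$ be an orthonormal basis of $\ker Q$, and put $\|v\|_Q=\langle Qv,v\rangle^{1/2}$.

\begin{lemma}\label{lem:split}
The matrix $N$ is invertible, and $\Gamma=U^\top N^{-1}U$ satisfies $\langle\Gamma\xi,\xi\rangle>0$ for $\xi\neq0$. The subspace $V=\ker(U^\top N^{-1})$ is invariant under $R$. Every $x$ is uniquely written as $U\xi+v$ with $v\in V$, and then $\xi=\Gamma^{-1}U^\top N^{-1}x$. On $V$, $\|\cdot\|_Q$ is a norm for which $R$ is a strict contraction.
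\end{lemma}
\begin{proof}
A round of \eqref{frozen} strictly decreases $F+\langle g,\cdot\rangle$ unless all its steps are null. Since the coalitions cover $\I$, all steps are null only if $Qz^0+g=0$.

Taking $z^0=0$ and $g\neq0$ gives $\langle g,Ng\rangle>F(Ng)\geq0$. So $N$ is invertible and $\langle N^{-1}x,x\rangle>0$ for $x\neq0$. This yields the claims about $\Gamma$ and the decomposition. Since $U^\top Q=0$, we have $U^\top N^{-1}R=U^\top N^{-1}$, and $V$ is invariant. Finally, $V\cap\ker Q=\{0\}$. Taking $g=0$ gives $\|Rv\|_Q<\|v\|_Q$ for $0\neq v\in V$, and we conclude by compactness of the unit sphere.
\end{proof}

We call $G=U\Gamma^{-1}U^\top$ the \emph{mobility} of the order.

\begin{lemma}\label{lem:sym}
The matrix $\Gamma$ is unchanged by shifts and by reduction of the order. If the order is reversible, then $\Gamma$ is symmetric.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:split}, a round of \eqref{frozen} adds $-\Gamma^{-1}U^\top g$ to $\xi$, while $v$ stays bounded. Each step is affine, and its linear part fixes $\ker Q$ pointwise. Hence $z^{lL+t}/l\to-Gg$ as $l\to\infty$, for every $t$ and every $z^0$. This shows that $G$ is unchanged by shifts.

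If two consecutive coalitions are nested, their two steps amount to the single step of the larger one. After a shift both lie in the same round, so deleting the smaller one does not change $G$.

By \eqref{N}, listing a period backwards replaces $N$ by $N^\top$, and hence $\Gamma$ by $\Gamma^\top$. If $C_{s-t}=C_t$ for all $t$, the backward order is a shift of the original one. So $\Gamma^\top=\Gamma$.
\end{proof}

\subsection{A ring of tasks that detects irreversibility}

We now prove the converse of Lemma~\ref{lem:sym}. It rests on a combinatorial fact.

\begin{lemma}\label{lem:comb}
Let $(C_t)$ be a reduced order. Suppose that $\psi:\Z\to\Z$ is nonincreasing, and that $\psi(t+L)=\psi(t)-L$ and $C_t\subset C_{\psi(t)}$ for all $t$. Then the order is reversible.
\end{lemma}
\begin{proof}
The map $\psi$ acts on the finite set $\Z/L\Z$, so some even iterate $\chi$ of $\psi$ is idempotent modulo $L$. This iterate is nondecreasing and satisfies $\chi(t+L)=\chi(t)+L$ and $C_t\subset C_{\chi(t)}$. The first two properties imply that any two values of $\chi(t)-t$ differ by less than $L$. On the image of $\chi$ these values are multiples of $L$, so they are all equal there. Subtract this multiple of $L$ from $\chi$. The three properties are preserved, and $\chi$ now fixes each point of its image.

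Suppose that $\chi(t)=u\neq t$. By monotonicity, every integer between $t$ and $u$ is sent to $u$. Then $C_{u-1}\subset C_u$ or $C_{u+1}\subset C_u$, which is impossible in a reduced order. So $\chi$ is the identity and $\psi$ is injective. Being strictly decreasing with $\psi(t+L)=\psi(t)-L$, it has the form $\psi(t)=s-t$. Therefore $C_t\subset C_{s-t}\subset C_t$ for all $t$.
\end{proof}

Below, $\C^P$ is identified with $\R^{2P}$, so that Hermitian matrices become real symmetric matrices. The vector of ones is denoted by $\one$. The proof passes from a ring with a complex phase to a ring with a real drift, a device familiar from the work of Hatano and Nelson in~\cite{HN}.

\begin{proposition}\label{prop:ring}
Suppose that the order is not reversible. Then there are an integer $P\leq mL(L+1)$, an assignment of the coordinates of $\C^P$ to the agents, and a positive semidefinite Hermitian matrix $Q$ with the following properties. Its kernel is $\C\one$, it is positive definite on the variables of every proper coalition, and $\Gamma$ is multiplication by a complex number $\gamma\notin\R$.
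\end{proposition}
\begin{proof}
By Lemma~\ref{lem:sym} we may assume that the order is reduced.

\emph{Step 1: the ring.} Let $P=(L+1)\sum_{t=1}^L|C_t|$. Divide $\Z$, from left to right, into consecutive intervals $I_t$ $(t\in\Z)$ of length $(L+1)|C_t|$, with $\max I_0=0$. Thus $I_{t+L}=I_t+P$. Divide each $I_t$ into $L+1$ intervals of length $|C_t|$, called \emph{lists}. In each list give one site to each member of $C_t$, and do this $P$-periodically. The sites modulo $P$ index the coordinates of $\C^P$, and every agent owns at least one of them. For $p\in\C$ define
\[
(Q_px)_j=x_j-p\,x_{j-1}-(1-p)\,x_{j+1},\qquad j\in\Z/P\Z .
\]
For $p=(1+\mathrm i\tau)/2$ with $\tau$ real, $Q_p$ is Hermitian and circulant. Its eigenvalues are
\[
1-\cos2\alpha-\tau\sin2\alpha=2\sin\alpha\,(\sin\alpha-\tau\cos\alpha),\qquad\alpha=\pi j/P,\quad0\leq j<P .
\]
If $|\tau|<\tan(\pi/P)$, they are positive except for $j=0$. Then $Q_p$ is positive semidefinite with kernel $\C\one$. Since $\one$ has no zero coordinate, $Q_p$ is positive definite on the variables of every proper coalition. With $U\xi=\xi\one/\sqrt P$, the matrix $\Gamma$ is multiplication by
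\[
\gamma(p)=\tfrac1P\,\one^\top N(p)^{-1}\one,
\]
where $N(p)$ is given by \eqref{N} with $Q=Q_p$. The function $\gamma$ is rational in $p$, with real coefficients.

Suppose that $\gamma(p)$ were real for all these $\tau$. For them $\bar p=1-p$, so $\gamma(p)=\gamma(1-p)$. This would then be an identity of rational functions. We refute it with real values of $p$.

\emph{Step 2: $1/\gamma(p)$ is a speed.} Let $p\in[0,1]$, and consider the random walk that steps left with probability $p$ and right otherwise. It leaves every proper subset of the ring almost surely. So the matrices $E_t$ exist and are continuous on $[0,1]$. Moreover $\Id-E_tQ_p$ is stochastic, because its rows are the exit distributions from the set of sites owned by $C_t$. Hence the product $R$ of these matrices is stochastic.

Run \eqref{frozen} with $Q=Q_p$, $g=-\one$ and $z^0=0$. At step $t$, the sites owned by $C_t$ receive the values determined by
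\begin{equation}\label{dir}
z_j^t=p\,z_{j-1}^t+(1-p)\,z_{j+1}^t+1,
\end{equation}
and the other sites keep their values. Each $z^t=z^t(p)$ is continuous on $[0,1]$.

Now let $0<p<1$ with $N=N(p)$ invertible, which excludes finitely many values. By the maximum principle, $\ker(\Id-R)=\ker Q_p=\R\one$. So the left fixed vectors of $R$ are the multiples of a single probability vector $\varpi$. Since $\one^\top Q_p=0$, the nonzero row $\one^\top N^{-1}$ is such a vector. Thus $\one^\top N^{-1}=P\gamma(p)\varpi^\top$, and $\gamma(p)\neq0$. A round $z\mapsto Rz+N\one$ increases $\one^\top N^{-1}z$ by $P$, so $\varpi^\top z^{lL}=l/\gamma(p)$. Taking $l=P$, we obtain
\begin{equation}\label{speed}
\min_jz_j^{PL}(p)\leq P/\gamma(p)\leq\max_jz_j^{PL}(p).
\end{equation}

\emph{Step 3: the speed in the direction of the order.} Regard the $z^t$ as $P$-periodic functions on $\Z$. Let $\phi_t^-(j)$ be the largest site $j'\leq j$ not owned by $C_t$, and $\phi_t^+(j)$ the smallest such site $j'\geq j$. From \eqref{dir}, by induction on $t$,
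\[
z_j^t(1)=j-\phi_1^-\circ\dots\circ\phi_t^-(j),\qquad z_j^t(0)=\phi_1^+\circ\dots\circ\phi_t^+(j)-j .
\]
All sites of $I_t$ are owned by $C_t$, so $j\leq\max I_t$ implies $\phi_t^-(j)\leq\max I_{t-1}$. Since $\max I_{PL}=P^2$, we get $z_j^{PL}(1)\geq j$ for $P^2-P<j\leq P^2$. These $j$ represent all sites of the ring, so
\begin{equation}\label{fast}
\min_jz_j^{PL}(1)\geq P^2-P+1 .
\end{equation}

\emph{Step 4: the speed in the opposite direction.} Let $\Phi=\phi_1^+\circ\dots\circ\phi_L^+$. We claim that $\Phi(j)\leq j+P-1$ for every $j$. Suppose instead that $\Phi(j)\geq j+P$. Put $j_L=j$ and $j_{t-1}=\phi_t^+(j_t)$ for $t=L,\dots,1$. The possibly empty intervals
\[
A_t=[j_t,j_{t-1})\cap[j,j+P),\qquad t=L,\dots,1,
\]
divide $[j,j+P)$ from left to right, and all sites of $A_t$ are owned by $C_t$. Setting $A_{t-L}=A_t+P$ extends this to a division of $\Z$, in which the index decreases from left to right.

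There are at most $L$ boundaries between these intervals per period, while $I_t$ has length at most $P$ and contains $L+1$ lists. So some list of $I_t$ lies in a single interval $A_{\psi(t)}$. Choose such lists for $1\leq t\leq L$, and use their translates for the other $t$. Then $\psi$ is nonincreasing and $\psi(t+L)=\psi(t)-L$. Each member of $C_t$ owns a site of the chosen list, so $C_t\subset C_{\psi(t)}$. By Lemma~\ref{lem:comb} the order is reversible, a contradiction. This proves the claim, and iterating it $P$ times gives
\begin{equation}\label{slow}
\max_jz_j^{PL}(0)\leq P^2-P .
\end{equation}

By \eqref{speed}--\eqref{slow} and continuity, $P/\gamma(p)>P/\gamma(1-p)$ for $p<1$ close to $1$. This refutes the identity of Step 1. Hence $Q=Q_p$ has the required properties for some $p=(1+\mathrm i\tau)/2$ with $|\tau|<\tan(\pi/P)$.
\end{proof}

{\it Remark 6.1.} The proof applies to every reduced order without mirror symmetry. Together with Lemma~\ref{lem:sym}, this shows that reversibility can be tested on any one reduction.

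\subsection{Convergence of a delegated transition to a bilevel equilibrium}

From now on Algorithm~\ref{alg1} follows a fixed order on a quadratic BEP, and we also assume:
\begin{description}
\item[$(A4)$] $\varepsilon_k\to\infty$ and $\varepsilon_k$ is constant within each round; moreover, there is $\ell$ with $\|\nabla_1d(x,y)\|\leq\ell\|x-y\|$ for all $x,y\in\R^n$.
\end{description}
The condition on $d$ holds for every Bregman distance whose kernel has a Lipschitz gradient. Put $M=\|T(x^*)\|$ and $\widetilde T(\xi)=U^\top T(x^*+U\xi)$. The map $\widetilde T$ is Lipschitz and strongly monotone, and $\widetilde T(0)=0$ because $x^*$ solves \eqref{BEP}.

\begin{lemma}\label{lem:round}
There are $c,\mu_0>0$ and $q\in(0,1)$ with the following property. Suppose that a round with $\mu=1/\varepsilon\leq\mu_0$ leads from $x=x^*+U\xi+v$ to $x^+=x^*+U\xi^++v^+$, where $v,v^+\in V$. Put $\kappa=\|v\|_Q+\mu(\|\xi\|+M)$. Then all iterates of the round are within $c\kappa$ of $x$, and
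\begin{equation}\label{round}
\|\xi^+-\xi+\mu\Gamma^{-1}\widetilde T(\xi)\|\leq c\mu\kappa,\qquad\|v^+\|_Q\leq q\|v\|_Q+c\mu(\|\xi\|+M).
\end{equation}
\end{lemma}
\begin{proof}
Number the iterates of the round $x=x^0,\dots,x^L=x^+$, and let $\kappa'=\max_t\|x^t-x\|$. Since $K=\R^n$, \eqref{VI} reads $x^t=x^{t-1}-E_t(Qx^{t-1}+\mu g^t)$. By $(A2)$--$(A4)$, $\|g^t-T(x)\|=O(\kappa')$. From
\[
x^t-x=(\Id-E_tQ)(x^{t-1}-x)-E_t(Qv+\mu g^t)
\]
we get $\kappa'=O(\|v\|_Q+\mu\|T(x)\|+\mu\kappa')$. Hence $\kappa'=O(\kappa)$ when $\mu$ is small.

Comparing the round with \eqref{frozen} for $g=\mu T(x^*+U\xi)$ now gives
\[
x^+=x^*+U\xi+Rv-\mu NT(x^*+U\xi)+O(\mu\kappa).
\]
Taking components as in Lemma~\ref{lem:split} yields \eqref{round}. In the second estimate, the term $O(\mu\|v\|_Q)$ is absorbed by choosing $q$ slightly larger than the contraction factor of $R$ and $\mu_0$ small.
\end{proof}

We say that the algorithm \emph{fails} on a problem, for given parameters, if there are an index $k_0$ and a nonempty open set $O$ such that, when it is run from any $x^{k_0}\in O$, the iterates do not converge to $x^*$.

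\begin{theorem}\label{thm:B}
Fix an order, and assume $(A3)$ and $(A4)$.
\begin{description}
\item[(i)] If the order is reversible and $\sum1/\varepsilon_k=\infty$, then $x^k\to x^*$ for every quadratic BEP and every $x^0$.
\item[(ii)] If $\sum1/\varepsilon_k<\infty$, and in particular under $(\mathcal H)$, the algorithm fails on every quadratic BEP.
\item[(iii)] If the order is not reversible, there is a quadratic BEP on which the algorithm fails for all parameters and proximal pairs satisfying $(A3)$ and $(A4)$. This problem depends only on the order. It has $n\leq2mL(L+1)$, and $T$ is linear and separable with $T(x^*)=0$.
\end{description}
\end{theorem}
\begin{proof}
We apply Lemma~\ref{lem:round} to the rounds in which $\mu$ is sufficiently small, that is, to all but finitely many. Write $b=\|v\|_Q$. In each case $c$ denotes a suitable constant.

(i) By Lemmas~\ref{lem:split} and~\ref{lem:sym}, $\Gamma$ is symmetric and positive definite. Let $a=\|\xi\|_\Gamma=\langle\Gamma\xi,\xi\rangle^{1/2}$. We have
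\[
\|\xi-\mu\Gamma^{-1}\widetilde T(\xi)\|_\Gamma^2=a^2-2\mu\langle\widetilde T(\xi),\xi\rangle+O(\mu^2a^2).
\]
By strong monotonicity and \eqref{round}, there is $\alpha>0$ such that
\[
a^+\leq(1-2\alpha\mu)a+c\mu b+c\mu^2,\qquad b^+\leq qb+c\mu(a+1).
\]
Fix $0<\rho\leq\alpha/c$. In all late rounds, $\mu\leq\rho$ and $c\mu+\rho q\leq(1-\alpha\mu)\rho$. Hence
\[
a^++\rho b^+\leq(1-\alpha\mu)(a+\rho b)+2c\rho\mu .
\]
The values of $\mu$ have infinite sum, so $\limsup(a+\rho b)\leq2c\rho/\alpha$. Letting $\rho\downarrow0$ shows that $a\to0$, and then the recursion for $b$ gives $b\to0$. The iterates inside the rounds also converge to $x^*$, by Lemma~\ref{lem:round}.

(ii) Let $a=\|\xi\|$. From \eqref{round},
\[
1+a^++b^+\leq(1+c\mu)(1+a+b),\qquad a^+\geq a-c\mu(1+a+b).
\]
Choose a late multiple $k_0$ of $L$ such that $c\sum\mu\leq1/16$ over the remaining rounds, and let $O=\{1<a<2,\ b<1\}$. If $x^{k_0}\in O$, then at the end of every later round $1+a+b\leq4e^{1/16}<8$, and therefore $a\geq1-8/16=1/2$. The assertion about $(\mathcal H)$ is Remark 3.1.

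(iii) Take $Q$ and $\gamma$ from Proposition~\ref{prop:ring}. Since $\gamma\notin\R$, there is $\beta\in\C$ with $\operatorname{Re}\beta=1$ and $\operatorname{Re}(\beta/\gamma)<0$. Let $T(x)=\beta x$. This map is linear, separable and strongly monotone. We have $x^*=0$, $M=0$ and $\Gamma^{-1}\widetilde T(\xi)=\beta\xi/\gamma$. Put $a=|\xi|$ and $3\alpha=-\operatorname{Re}(\beta/\gamma)$. Then $|1-\mu\beta/\gamma|\geq1+3\alpha\mu$, so \eqref{round} gives
\[
a^+\geq(1+2\alpha\mu)a-c\mu b,\qquad b^+\leq qb+c\mu a .
\]
Let $\rho=\alpha/c$. In all late rounds $c\mu+\rho q\leq\rho$, and hence
\[
a^+-\rho b^+\geq(1+\alpha\mu)(a-\rho b).
\]
Thus, from a late multiple $k_0$ of $L$ and from any point of the nonempty open set $O=\{a>\rho b\}$, the quantity $a-\rho b$ is positive and increases from round to round. So the iterates do not converge to $0$. They are unbounded if $\sum1/\varepsilon_k=\infty$.
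\end{proof}

\begin{corollary}\label{cor:B}
Fix an order, the Euclidean pair, and parameters satisfying $(A3)$ and $(A4)$. \emph{Algorithm~\ref{alg1}} converges to the solution of every quadratic BEP from every starting point if and only if the order is reversible and $\sum1/\varepsilon_k=\infty$. For the problem of \emph{Theorem~\ref{thm:B}(iii)}, the starting points from which it converges to $x^*$ form a proper linear subspace.
\end{corollary}
\begin{proof}
Each step $x\mapsto x^+$ is continuous, since it solves a strongly monotone equation that depends on $x$ in a Lipschitz way. It is also onto: given $x^+$, take $x_i=x_i^++\lambda(\varepsilon Qx^++T(x^+))_i$ for $i\in C$, and $x_j=x_j^+$ otherwise. So, whenever the algorithm fails, it does so from a nonempty open set of points $x^0$. The equivalence now follows from Theorem~\ref{thm:B}. In case (iii) all steps are linear, so the points $x^0$ with $x^k\to0$ form a subspace, and this subspace is not $\R^n$.
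\end{proof}

{\it Remark 6.2.} Our results concern the iterates of the step of~\cite{BCLSS}, in its regime $\lambda_k\geq\theta$. They do not cover vanishing $\lambda_k$, averages of the iterates, or corrected steps such as those of~\cite{LTB}. The classification covers periodic orders only.

\subsubsection{What a hierarchical organization can delegate}

Within this model, the two theorems have the following behavioral reading.
\begin{itemize}
\item[a)] Authority can be indispensable even without a conflict of interest. In \eqref{ex}, the allocation $x^*$ is an equilibrium on all of $K$ for both the leader and the followers. Yet, when the weight of the leader is large, there are initial allocations from which no succession of committees approaches $x^*$, even if each committee leaves out only one member.
\item[b)] When the losses of the leader are quadratic, a periodic agenda is reliable exactly when, redundant meetings aside, it looks the same forwards and backwards, and the weight of the leader grows slowly enough. The fast growth that $(\mathcal H)$ asks for under authority can leave a delegating organization permanently away from its hierarchical equilibrium.
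\end{itemize}

\end{document}
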